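\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\OP}{O_{\PP}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title[Hawkes processes with hidden inputs]{Optimal estimation of the connection probability for a partially observed subcritical system of Hawkes processes with hidden inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

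\begin{abstract}
We consider $N$ subcritical linear Hawkes processes with mean-field interactions along a directed Erd\H{o}s--R\'enyi graph of unknown density $p$, and we record $K\le N$ of them during a time $t\le N^2$. The baseline rates need not be equal or constant. They are combinations, with unknown deterministic coefficients, of a fixed number $r$ of hidden bounded inputs, which may react to the past of the system. Under boundedness, decay and non-degeneracy conditions, we build an estimator of $p$ which does not use $N$ and whose error is of order $N^3/(Kt^{3/2})$. For $r\ge2$ and a wide enough range of the nuisance parameters, we prove that this rate, capped at one, is minimax. Consistent estimation is then possible exactly when $t\gg N^2K^{-2/3}$. If the edges have $k$ unknown, separated strengths, the minimax rate becomes $K^{-1}(N^2/t)^{k+1/2}$. The lower bounds hold for the Hawkes system itself, with all the unobserved individuals active.
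\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Since the work of Hawkes \cite{H}, mutually exciting point processes have been a standard description of events that trigger one another, such as spikes of neurons or messages in a social network. When the network is large and dense, and only a part of it is recorded, a natural target for inference is the density of its connections.

Delattre and Fournier \cite{DF} introduced this problem. They estimated the parameter $p$ of an Erd\H{o}s--R\'enyi interaction graph from the activity of all $N$ individuals. Liu \cite{Liu} treated the case where $K$ individuals are observed up to time $t$. In the subcritical case his rate is $K^{-1/2}+N/(t\sqrt K)+N/(K\sqrt t)$, up to a loss depending on the tail of the kernel. Liu, Xu and Zhang \cite{LXZ}, whose paper is our starting point, studied the Gaussian fluctuations of this estimator. Chevallier, L\"ocherbach and Ost \cite{CLO} obtained a rate similar to that of \cite{DF} for binary chains. In these works optimality is examined only through simplified models, and a rigorous lower bound is stated as an open problem in \cite{CLO}. Lower bounds are available for the different problem of recovering a sparse network \cite{Lin}.

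All these estimators of $p$ require the individuals to share one constant baseline rate. They read $p$ from variations of size $N^{-1/2}$, across individuals and across time, and they attribute these variations to the graph. Differences between individuals, or a common stimulus, of the same tiny size are thus mistaken for connectivity. Separating contagion from a common environment is a classical difficulty, see Manski \cite{Man}. For Hawkes processes, Wang and Shojaie \cite{WS} study the recovery of sparse networks with hidden nodes, and Jung and Lee \cite{JL} study identification in the presence of an exogenous common signal. We know of no result on the density of a dense graph in such a situation.

We show that $p$ can still be estimated when the baselines are driven by a fixed number of hidden inputs of order one, and we determine the observation time that this requires.

\subsection{Setting}
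Let $(\theta_{ij})_{i,j\le N}$ be i.i.d.\ with law $\nu$ on $[0,1]$, and let $p=\nu((0,1])$. We work with a filtration $(\cF_s)_{s\ge0}$ for which $\theta$ is $\cF_0$-measurable and $(\Pi^i)_{i\le N}$ is a family of independent $(\cF_s)$-Poisson measures on $[0,\infty)^2$ with intensity $ds\,dz$. The counting processes $Z^1,\dots,Z^N$ solve
\begin{equation}\label{sys}
Z^i_s=\int_0^s\!\!\int_0^\infty \one_{\{z\le\lambda^i_u\}}\Pi^i(du,dz),\qquad
\lambda^i_s=\mu^i_s+\frac1N\sum_{j=1}^N\theta_{ij}\int_0^{s-}\phi(s-u)\,dZ^j_u,
\end{equation}
with baselines
\[
\mu^i_s=\sum_{l=1}^r b_l(i)\,\xi^l_s .
\]
The vectors $b_l\in[-1,1]^N$ are deterministic and the inputs $\xi^l$ are predictable. We observe $(Z^i_s)_{i\le K,\,s\le t}$ and nothing else.

\subsection{Assumptions}
Let $\bar\theta$ and $\sigma^2$ be the mean and variance of $\nu$, and $\Lambda=\int_0^\infty\phi$. For a constant $\kappa>1$, we assume that for all $i,l,s$,
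\begin{equation}\tag{$H$}\label{H}
\begin{gathered}
|\xi^l_s|\le\kappa,\qquad \kappa^{-1}\le\mu^i_s\le\kappa,\qquad \sigma\ge\kappa^{-1},\\
0\le\phi(s)\le\frac{\kappa}{(1+s)^2},\qquad \int_0^1\phi\ge\kappa^{-1},\qquad \Lambda\bar\theta\le1-\kappa^{-1}.
\end{gathered}
\end{equation}
We call $\cM=\cM(r,\kappa)$ the class of systems satisfying \eqref{H}. For $k\ge1$, the subclass $\cM_k$ consists of those for which $\nu$ is carried by $k+1$ points, including $0$ and $1$, with all masses and all gaps at least $\kappa^{-1}$. In $\cM_1$, the law $\nu$ is Bernoulli$(p)$.

\subsection{Model}
The system of \cite{DF,Liu,LXZ} has a Bernoulli law $\nu$, $r=1$, $b_1\equiv1$ and a constant $\xi^1$. With $r=2$ we can take $\mu^i_s=\mu_i+\xi_s$, so that each individual has its own rate and all of them feel a common environment. Further inputs describe stimuli to which individuals are unequally sensitive.

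The inputs need not be stationary, smooth or independent of the system. For instance, $\xi$ may represent a platform that promotes whatever is currently popular, or a pool of inhibitory neurons that reacts to the total activity.

\subsection{Main goal}
We look for the best possible accuracy on $p$, uniformly over $\cM_k$, as a function of $(N,K,t)$. Throughout the paper, $1\le K\le N$ and $0<t\le N^2$. The answer is expressed with
\[
\alpha=\frac{N}{\sqrt t}\ge1,\qquad \rho_d=\frac{\alpha^d}{K}.
\]
We reach $p$ through the standardized moments of the weights,
\[
\gamma_d=\E[w_{11}^d],\qquad\text{where } w_{ij}=(\theta_{ij}-\bar\theta)/\sigma .
\]

\subsection{Notations}
For a vector or a matrix, $|\cdot|_q$ is the entrywise $\ell^q$ norm. For matrices, $\|U\|$ is the Euclidean operator norm, and $\|U\|_{q'\to q}$ is the norm from $\ell^{q'}$ to $\ell^q$, where $1/q+1/q'=1$. We write $U\circ V$ for the entrywise product and $\langle U,V\rangle=\sum U_{ij}V_{ij}$. The vector of ones is $\one$, and $\E_\theta$ is the expectation given $\theta$. Processes of finite variation are identified with measures in time. The norm $\|\cdot\|_{\TV}$ of a signed measure is the supremum of its integrals of functions bounded by one. The value of a constant $C$ may differ between occurrences.

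\section{Main result}
\subsection{Main result}
Fix $d\ge3$. Put $T=t/(3d)$ and $I_a=((3a-2)T,(3a-1)T]$ for $a=1,\dots,d$. For $i,j\le K$, we define
\[
\cC^a_{ij}=\int_{I_a}(Z^i_{u+1}-Z^i_u)\,dZ^j_u,\qquad n^a_j=Z^j(I_a).
\]
Thus $\cC^a_{ij}$ counts the actions of $i$ that closely follow an action of $j$. On $K\times K$ matrices we use the norm
\[
\|U\|_\star=\max_{q\in\{2,3,\dots,2d\}}K^{-1/q}\|U\|_{q'\to q}.
\]
Let $\hat L^a$ be a measurably chosen minimizer of $\|\cC^a-L\|_\star$ among the matrices $L$ of rank at most $r_*=8(r+1)$. With $P=I-K^{-1}\one\one^\top$, we set
\[
\tilde\cC^a=P(\cC^a-\hat L^a),\qquad
S_l=\frac{\sum_{i,j\le K}\prod_{a=1}^l\tilde\cC^a_{ij}}{K\sum_{j\le K}\prod_{a=1}^l n^a_j},\qquad
\hat\gamma_d=\frac{S_d}{S_2^{d/2}} .
\]
We put $\hat\gamma_d=0$ if $T<1$, if a denominator vanishes or if $S_2<0$. For the Erd\H{o}s--R\'enyi graph ($k=1$), our estimator is
\[
\hat p=\frac12\Big(1-\frac{\hat\gamma_3}{\sqrt{4+\hat\gamma_3^2}}\Big).
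\]
Apart from the data, it uses only $r$. For $k\ge2$, choose among the laws allowed in $\cM_k$ one whose $(\gamma_3,\dots,\gamma_{2k+1})$ is closest to $(\hat\gamma_3,\dots,\hat\gamma_{2k+1})$, and let $\hat p$ be its mass on $(0,1]$.

\begin{theorem}\label{main}
Let $k\ge1$, and recall that $K\le N$ and $t\le N^2$.

(i) For all $r,\kappa$ and $\eta>0$, there is $C=C(k,r,\kappa,\eta)$ such that
\[
\sup_{\cM_k(r,\kappa)}\PP\big(|\hat p-p|>C\rho_{2k+1}\big)\le\eta .
\]

(ii) There are $c,\kappa_0,N_0>0$, depending only on $k$, such that if $r\ge2$, $\kappa\ge\kappa_0$ and $N\ge N_0$, then every estimator $\tilde p$, even one using $N$, satisfies
\[
\sup_{\cM_k(r,\kappa)}\PP\big(|\tilde p-p|\ge c\min\{1,\rho_{2k+1}\}\big)\ge\frac13 .
\]
\end{theorem}

The case $k=1$ reads as follows.

\begin{cor}
Let $r\ge2$, $\kappa\ge\kappa_0$, $N\to\infty$ and $t\le N^2$. The minimax rate for $p$ over $\cM_1(r,\kappa)$ is
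\[
\min\Big\{1,\frac{N^3}{Kt^{3/2}}\Big\}.
\]
A uniformly consistent estimator exists if and only if $tK^{2/3}/N^2\to\infty$. When everyone is observed, this means $t\gg N^{4/3}$.
\end{cor}

The same arguments give the optimal rate for each standardized moment of a general weight distribution.

\begin{theorem}\label{mom}
Let $d\ge3$, $K\le N$ and $t\le N^2$.

(i) For all $r,\kappa$ and $\eta>0$, there is $C=C(d,r,\kappa,\eta)$ such that $\sup_{\cM}\PP(|\hat\gamma_d-\gamma_d|>C\rho_d)\le\eta$ whenever $C\rho_d\le1$.

(ii) There are $c,\kappa_0,N_0>0$, depending only on $d$, such that if $r\ge1$, $\kappa\ge\kappa_0$ and $N\ge N_0$, then $\sup_{\cM}\PP(|\tilde\gamma-\gamma_d|\ge c\min\{1,\rho_d\})\ge1/3$ for every estimator $\tilde\gamma$.
\end{theorem}

We do not claim that $\hat L^a$ can be computed quickly. At the price of a logarithm, a singular value decomposition suffices.

\begin{prop}\label{fast}
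Let $K\ge3$. Take for $\hat L^a$ the first $r_*$ terms of the singular value decomposition of $\cC^a$, and clip the entries of $\tilde\cC^a$ at $\pm\sqrt t\log K$. Then Theorem \ref{mom}-(i) holds with $\rho_d(\log K)^{d-2}$ in place of $\rho_d$. In particular, the resulting $\hat p$ has rate $\rho_3\log K$ over $\cM_1$.
\end{prop}

\begin{remark}
The proof of Theorem \ref{mom}-(ii) uses only baselines that are constant in time. That of Theorem \ref{main}-(ii) also uses one common input, proportional to the recent total activity. We claim no lower bound for $p$ when the inputs are independent of the system, nor in the homogeneous model of \cite{DF,Liu,LXZ}. The upper bound applies to both under \eqref{H}, and it is smaller than $K^{-1/2}$ once $t\gg N^2K^{-1/3}$.
\end{remark}

\subsection{Heuristics for the estimator}
This paragraph is informal. With $\beta=\sigma\int_0^1\phi$, one has
\[
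\frac NT\cC^a_{ij}\simeq(\text{matrix of bounded rank})_{ij}+\beta w_{ij}\frac{n^a_j}T+(\text{noise of size }\alpha).
\]
The inputs contribute only to the first term, but so does the mean weight $\bar\theta$, which is therefore lost. The scale $\beta$ is unknown as well. What survives is the shape of $\nu$, and a Bernoulli law is determined by its skewness $\gamma_3=(1-2p)/\sqrt{p(1-p)}$.

A product of $d$ entries from different blocks has noise $\alpha^d$. Averaging over $K^2$ pairs gives $\rho_d$. The term $N/(K\sqrt t)$ of \cite{Liu,LXZ} is $\rho_1$, the cost of measuring the mean weight when there is no hidden input.

Several ingredients are borrowed. The dispersion of pairwise covariances is used to infer connectivity statistics in \cite{Dah}. Removing leading singular directions is a usual way to treat hidden factors \cite{CBM,WS}. Lemma \ref{dom} rests on classical decoupling and symmetrization \cite{dlPG}. The lower bound combines moment matching \cite{LNS}, Lindeberg's replacement method and the convolution method of Le Cam \cite{LC}.

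\subsection{Plan of the paper}
Section \ref{prel} contains preliminaries, including a Gaussian bound on the noise that is valid for any predictable inputs. The matrices $\cC^a$ are studied in Section \ref{mat}. In Section \ref{low} we compare systems whose weight distributions share their first moments. The main results are proved in Section \ref{fin}, and two technical lemmas in the Appendix.

\section{Preliminaries}\label{prel}
In Sections \ref{prel} and \ref{mat} we fix $d,r,\kappa$, on which constants may depend. We consider an arbitrary sequence of triples $(N,K,t)$ and of systems in $\cM$ along which $\rho_d\to0$. Then $K\to\infty$, and eventually $N^{4/3}\le t\le N^2$.

\subsection{Some notations and matrix inequalities}
Let $W=(w_{ij})_{i,j\le N}$ and $B=\sigma W/N$, so that $\theta/N=\bar\theta\one\one^\top/N+B$ and $|w_{ij}|\le\kappa$. By Hoeffding's inequality and \cite[Theorem 4.4.5]{V}, the event
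\[
\Omega_N=\Big\{\frac\Lambda N\max_j\sum_i\theta_{ij}\le1-\frac1{2\kappa},\quad \|B\|\le\frac C{\sqrt N}\Big\}
\]
has probability tending to one. We use the following known facts.

\begin{itemize}
\item[(F1)] A $K\times K$ matrix $U$ with independent centered entries and bounded fourth moments satisfies $\E\|U\|\le C\sqrt K$ \cite{Lat}.
\item[(F2)] If its entries are i.i.d.\ and either standard Gaussian, or centered and bounded, then $\E\|U\|_\star\le C$. This is Chevet's inequality \cite[Section 8.7]{V}.
\item[(F3)] Independent positive semidefinite $D\times D$ matrices satisfy
\[
\E\Big\|\sum_n\Sigma_n\Big\|\le2\Big\|\sum_n\E\Sigma_n\Big\|+C\log(2D)\,\E\max_n\|\Sigma_n\|,
\]
see \cite[Theorem 5.1]{Tr}.
\item[(F4)] If $G_1,G_2$ are centered Gaussian vectors and $\mathrm{Cov}(G_1)\preceq\mathrm{Cov}(G_2)$, then $\E\sn(G_1)\le\E\sn(G_2)$ for every seminorm $\sn$, by Jensen's inequality.
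\end{itemize}

We also need two deterministic bounds:
\begin{gather}
\|U\circ V\|\le\max_i|U_{i\cdot}|_2\,\max_j|V_{\cdot j}|_2\le\|U\|\,\|V\|,\label{schur}\\
|U|_q\le\mathrm{rank}(U)\,\|U\|_{q'\to q}.\label{auer}
\end{gather}
The first follows from the Cauchy--Schwarz inequality applied to $\sum_{i,j}(x_iU_{ij})(V_{ij}y_j)$. For the second, take an Auerbach basis $(u_l)$ of the range of $U$ in $\ell^q$, and extend its dual basis to unit vectors $u_l^*$ of $\ell^{q'}$. Then $U=\sum_lu_l(U^\top u_l^*)^\top$, and $|U^\top u^*_l|_q\le\|U\|_{q'\to q}$.

\subsection{Some auxiliary processes}
\begin{lemma}\label{int}
There are constants $C,\bar\lambda$ such that, with probability tending to one, each interval $(n,n+1]$ with integer $0\le n\le t$ contains at most $CN$ actions of the whole population, and $\lambda^i_s\le\bar\lambda$ for all $i\le N$ and $s\le t$.
\end{lemma}
\begin{proof}
Let $Z^+$ solve \eqref{sys} with all baselines equal to $\kappa$ and the same $\theta$ and $\Pi^i$. By induction on the jumps, every jump of $Z$ is a jump of $Z^+$. Given $\theta$, the process $Z^+$ is a Poisson cluster process \cite{HO} whose roots arrive at total rate $\kappa N$. On $\Omega_N$, the size of a cluster is dominated by the total progeny $S$ of a Galton--Watson tree with Poisson$(1-1/(2\kappa))$ offspring. We have $\E[Se^{\delta S}]<\infty$ for some $\delta>0$.

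Let $Y$ be the number of points of $Z^+$ in a unit interval. The exponential formula and the bound $e^{\delta y}-1\le\delta ye^{\delta S}$ for $0\le y\le S$ give $\log\E_\theta e^{\delta Y}\le\kappa N\delta\,\E[Se^{\delta S}]$. As $t\le N^2$, a union bound proves the first claim. The second follows because $\phi(s)\le\kappa(1+s)^{-2}$.
\end{proof}

We define the martingales
\[
M^i_s=\int_0^s\!\!\int_0^\infty\one_{\{z\le\lambda^i_u\wedge\bar\lambda\}}\big(\Pi^i(du,dz)-du\,dz\big).
\]
On the event of Lemma \ref{int}, we have on $[0,t]$ the identity of $\R^N$-valued measures
\begin{equation}\label{volt}
Z=M+\chi+B\,\phi*Z,\qquad \chi(ds)=\sum_{l=0}^rb_l\,\xi^l_s\,ds .
\end{equation}
Here $b_0=\one$, and $\xi^0=\bar\theta N^{-1}\sum_j\phi*Z^j$ is bounded. On the same event, $Z^i$ is dominated by the Poisson process $\Pi^i(\cdot\times[0,\bar\lambda])$. In particular $\max_iZ^i_t=\OP(t)$.

The next lemma removes the dependence created by the inputs. It is proved in Appendix \ref{appA}.

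\begin{lemma}\label{dom}
Let $s_0\ge0$, and let $I,I'$ be intervals of lengths $T$ and $1$. Define the pathwise integral
\[
\mathcal E=\iint_{s,u>s_0,\ s\ne u}\one_{\{u\in I,\ s-u\in I'\}}\,M(ds)M(du)^\top .
\]
Let $G$ be an independent $N\times N$ matrix of i.i.d.\ standard Gaussian variables. For every $\cF_{s_0}$-measurable seminorm $\sn$,
\[
\E[\sn(\mathcal E)\mid\cF_{s_0}]\le C\sqrt T\,\E[\sn(G)\mid\cF_{s_0}].
\]
\end{lemma}

\section{Some estimates for the random matrices}\label{mat}
We call a random vector $v\in\R^K$ \emph{regular} if $v=\sum_lc_lb'_l+\delta$, with a bounded number of deterministic vectors $b'_l\in[-1,1]^K$, and with $c_l=\OP(1)$ and $|\delta|_2=\OP(1)$. A regular vector satisfies $|v|_\infty=\OP(1)$, and an entrywise product of regular vectors is regular.

For $J\subset\{1,\dots,d\}$ and a family $(U^a)$ of vectors or matrices, $U^J$ denotes the entrywise product over $a\in J$. An empty product has all entries equal to one. Recall that $\beta=\sigma\int_0^1\phi\in[\kappa^{-2},\kappa]$.

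\subsection{The decomposition}
\begin{prop}\label{dec}
With probability tending to one,
\[
\frac NT\cC^a=L^a+X^a,\qquad X^a=F^a+H^a+E^a,\qquad \mathrm{rank}(L^a)\le r_*,
\]
where the three parts of $X^a$ have the following properties.

(i) $F^a_{ij}=\beta w_{ij}v^a_j$, where $v^a=n^a/T$ is regular and $\PP(\min_jv^a_j\ge1/(2\kappa))\to1$.

(ii) For some random $u,u',H'$ with $|u|_\infty+|u'|_\infty+|H'|_2=\OP(1)$,
\begin{equation}\label{Hform}
H^a_{ij}=\frac{u_j}N\sum_{h=1}^Nw_{ih}w_{hj}+\frac1N\sum_{h=1}^Nw_{ih}w_{jh}u'_h+H'_{ij}.
\end{equation}
In particular $\|H^a\|=\OP(1)$.

(iii) Let $G^1,\dots,G^d$ be independent $K\times K$ standard Gaussian matrices. For $J\ne\emptyset$ and any seminorm $\sn$ depending only on $\theta$, we have on $\Omega_N$
\[
\E_\theta\,\sn(E^J)\le C\alpha^{|J|}\,\E_\theta\,\sn(G^J).
\]
\end{prop}

\begin{proof}
For $\R^N$-valued measures $U,V$ on $[0,t]$, put
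\[
\cC(U,V)=\iint\one_{\{u\in I_a,\ 0<s-u\le1\}}U(ds)V(du)^\top .
\]
Then $\cC^a$ is the upper left $K\times K$ corner of $\cC(Z,Z)$. All the terms below are eventually restricted to this corner and multiplied by $N/T$.

{\bf Step 1.} We first isolate $L^a$. Iterating \eqref{volt} gives $Z=Z'+Z''+Z'''$, with
\[
Z'=\sum_{n=0}^3B^n\phi^{*n}*M,\qquad Z''=\sum_{n=0}^3B^n\phi^{*n}*\chi,\qquad Z'''=B^4\phi^{*4}*Z,
\]
where $\phi^{*0}$ is the Dirac mass at $0$. The measure $Z''$ takes its values in the span of the $4(r+1)$ vectors $B^nb_l$. Hence $\cC(Z'',Z)+\cC(Z-Z'',Z'')$ has rank at most $r_*$, and it defines $L^a$. What remains is $\cC(Z'+Z''',Z'+Z''')$.

{\bf Step 2.} We bound the terms containing $Z'''$. Let
\[
\mathsf s(U)^2=\sum_n\sum_i|U^i|((n,n+1])^2 .
\]
We have $|\cC(U,V)|_2\le2\mathsf s(U)\mathsf s(V)$ and $\mathsf s(\phi*U)\le2\Lambda\mathsf s(U)$. Domination by Poisson processes gives $\mathsf s(M)+\mathsf s(Z)=\OP(\sqrt{Nt})$. Taking the powers of $B$ out of $\cC$, we see that the terms containing $Z'''$ contribute $\OP(\frac NT\cdot N^{-2}\cdot Nt)=\OP(1)$ in the norm $|\cdot|_2$. We put them in $H'$.

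{\bf Step 3.} We split $\cC(Z',Z')$ into its diagonal and off-diagonal parts in time. The $M^i$ have jumps of size one and never jump together, so that
\[
\cC(Z',Z')=\sum_{n,m=0}^3B^n\Big(T\,\mathrm{diag}(v_{nm})+\iint\mathcal E_{x,y}\,\phi^{*n}(dx)\phi^{*m}(dy)\Big)(B^m)^\top,
\]
where
\begin{align*}
\mathcal E_{x,y}&=\iint_{s\ne u}\one_{\{u+y\in I_a,\ 0<s+x-u-y\le1\}}M(ds)M(du)^\top,\\
v_{nm}&=\frac1T\iint\one_{\{0<x-y\le1\}}Z(I_a-y)\,\phi^{*n}(dx)\phi^{*m}(dy).
\end{align*}
We have $|v_{nm}|_\infty=\OP(1)$, $v_{0m}=0$ and $v_{10}=(\int_0^1\phi)Z(I_a)/T$. The diagonal term $(n,m)=(1,0)$ gives $F^a$. The terms $(2,0)$ and $(1,1)$ give the two sums in \eqref{Hform}, whose operator norms are $\OP(N\|B\|^2)=\OP(1)$. The diagonal terms with $n+m\ge3$ have operator norm $\OP(N^{-1/2})$, hence $|\cdot|_2$ norm $\OP(1)$. They go into $H'$.

{\bf Step 4.} We turn to the off-diagonal part. The set $\{x\vee y>T\}$ has mass at most $C/T$ for $\phi^{*n}\otimes\phi^{*m}$. By Lemma \ref{dom} with $s_0=0$, its contribution has $|\cdot|_2$ norm $\OP(NKT^{-3/2})=\OP(1)$. It also goes into $H'$.

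We let $E^a$ be the contribution of $\{x\vee y\le T\}$. It involves $M$ only on $(3(a-1)T,3aT]$. By Lemma \ref{dom} and (F4), on $\Omega_N$,
\[
\E[\sn(E^a)\mid\cF_{3(a-1)T}]\le C\alpha\,\E[\sn(G^a)\mid\cF_{3(a-1)T}]
\]
for every $\cF_{3(a-1)T}$-measurable seminorm $\sn$. Since $\sn(E^J)$ is a seminorm in each factor, we may replace the factors by Gaussian matrices one at a time, starting from the last block. This proves (iii).

{\bf Step 5.} Finally, evaluate \eqref{volt} on $I_a$ and divide by $T$. The vector $\chi(I_a)/T$ is a bounded combination of the $b_l$. Moreover,
\[
|M(I_a)|_2/T=\OP(\sqrt{N/T})=o_{\PP}(1),\qquad |B(\phi*Z)(I_a)|_2/T=\OP(1).
\]
So $v^a$ is regular. The lower bound follows from $v^a_j\ge\kappa^{-1}+M^j(I_a)/T$.
\end{proof}

\subsection{The entrywise products}
Note that $\gamma_0=1$, $\gamma_1=0$ and $\gamma_2=1$. We set
\[
\bar X^J=X^J-\beta^{|J|}\gamma_{|J|}\one(v^J)^\top,
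\]
so that $\bar X^\emptyset=0$ and $\bar X^{\{a\}}=X^a$.

\begin{lemma}\label{prod}
Let $|J|=l\ge1$, and let $v$ be regular. Then
\[
\text{(i) } \|X^a\|_\star=\OP(\alpha),\quad
\text{(ii) } \|\bar X^J\|=\OP(\alpha^l\sqrt K),\quad
\text{(iii) } \one^\top\bar X^Jv=\OP(\alpha^lK).
\]
\end{lemma}

\begin{proof}
(i) For $F^a$, use (F2) and $|v^a|_\infty=\OP(1)$. For $E^a$, use (F2) and Proposition \ref{dec}-(iii). Lastly, $\|H^a\|_\star\le\|H^a\|$.

(ii) Expand $X^J$ into $3^l$ monomials in the $F^a,H^a,E^a$, and subtract the centering from $F^J$. The centered $F^J$ equals $\beta^l(w_{ij}^l-\gamma_l)_{i,j\le K}\,\mathrm{diag}(v^J)$, so it has norm $\OP(\sqrt K)$ by (F1). A monomial with a factor $E$ and no factor $H$ has norm $\OP(\alpha^l\sqrt K)$, by Proposition \ref{dec}-(iii) and by (F1) applied given $\theta$.

It follows that any product of at most $l$ factors $F$ or $E$ from distinct blocks, even an empty one, has all its rows of length $\OP(\alpha^l\sqrt K)$, uniformly. By \eqref{schur}, a product of factors $H$ has norm $\OP(1)$. A second use of \eqref{schur} now bounds the monomials containing a factor $H$.

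(iii) By (ii), the part $\delta$ of $v$ contributes $\OP(\alpha^lK)$. We may therefore assume that $v$ is deterministic and bounded. There are four kinds of monomials.

{\it Case 1: there is a factor $E$.} The matrix $F^a$ and each of the three terms of \eqref{Hform} have entries of the form $\langle c,f_{ij}\rangle$. Here $c$ is a random vector which does not depend on $(i,j)$, with $|c|_2=\OP(1)$. The vector $f_{ij}$ depends only on $\theta$, and $\sup_{i,j}\E|f_{ij}|_2^q\le C_q$ for all $q$. Indeed, with $(e_j)$ the canonical basis, we can take respectively
\begin{align*}
c&=\beta\big((c_n)_n,\delta\big), & f_{ij}&=w_{ij}\big((b'_n(j))_n,e_j\big),\\
c&=u/\sqrt N, & f_{ij}&=N^{-1/2}\Big(\sum_hw_{ih}w_{hj}\Big)e_j,\\
c&=u'/\sqrt N, & f_{ij}&=N^{-1/2}(w_{ih}w_{jh})_{h\le N},\\
c&=H', & f_{ij}&=e_i\otimes e_j,
\end{align*}
where $v^a=\sum_nc_nb'_n+\delta$. Taking tensor products shows that this form is preserved by entrywise products. The contribution of the monomial is therefore a bounded sum of terms of size at most $|c|_2\,|\sum_{i,j}E^{J'}_{ij}f_{ij}|_2$, with $\emptyset\ne J'\subset J$. By Proposition \ref{dec}-(iii), on $\Omega_N$,
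\[
\E_\theta\Big|\sum_{i,j}E^{J'}_{ij}f_{ij}\Big|_2\le C\alpha^l\Big(\sum_{i,j\le K}|f_{ij}|_2^2\Big)^{1/2}=\OP(\alpha^lK).
\]

{\it Case 2: the centered $F^J$.} We must bound $\sum_{i,j}(w_{ij}^l-\gamma_l)v'_j$ for a regular $v'$. Each deterministic vector in $v'$ gives a centered sum with variance $O(K^2)$. The part $\delta$ gives $\OP(K)$ by (F1).

{\it Case 3: no factor $E$, and at least two factors $H$.} All the factors have $|\cdot|_\infty$ norm $\OP(1)$, and $|H^a|_2=\OP(\sqrt K)$. The Cauchy--Schwarz inequality gives $\OP(K)$.

{\it Case 4: no factor $E$, and one factor $H$.} We must bound $\sum_{i,j}H^a_{ij}w_{ij}^{l-1}v'_j$ for a regular $v'$. Its part $\delta$ contributes at most $C|H^a|_2\sqrt K|\delta|_2=\OP(K)$, so we may again take $v'$ deterministic. The term $H'$ contributes at most $CK|H'|_2$. The other two terms of \eqref{Hform} contribute at most $\OP(1)$ times
\[
\frac1N\sum_{j\le K}\Big|\sum_{i\le K}\sum_{h\le N}w_{ij}^{l-1}w_{ih}w_{hj}\Big|
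+\frac1N\sum_{h\le N}\Big|\sum_{i,j\le K}v'_jw_{ij}^{l-1}w_{ih}w_{jh}\Big|.
\]
In the first inner sum, the terms with $h\ne j$ are independent and centered given column $j$ of $W$. This sum thus has $L^2$ norm at most $C(\sqrt{KN}+K)\le CN$. In the second inner sum, set aside the $O(K)$ terms with $j\in\{i,h\}$. Given the other columns, the rest is an off-diagonal quadratic form in column $h$ with bounded coefficients, whose $L^2$ norm is at most $CK$. The display therefore has expectation at most $CK$.
\end{proof}

\section{Comparison of two weight distributions}\label{low}
In this section and in Appendix \ref{appB}, the constants $C$ are absolute. Let $\e>0$ be small, $x\in[1,2]^{N\times N}$ and $m\in[1,2]^N$. Put $A=\e x/N$ and consider the Hawkes system with intensities
\begin{equation}\label{aux}
\mu_i+\sum_{j=1}^NA_{ij}Z^j([s-1,s)).
\end{equation}
Let $\Q_{x,m}$ be the law of the observations when $\mu=(I-A)m$. With this choice $\mu_i\in[1-4\e,2]$, and the stationary rates are $m_i$ whatever $x$ is. We write $\mathcal W_1$ for the Wasserstein distance, and $\pi^\otimes$ for the law of a matrix with i.i.d.\ entries of law $\pi$.

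\begin{prop}\label{comp}
There is $\e_0>0$ with the following property. Let $\e\le\e_0$, $N\ge N_0(\e)$, $1\le\alpha\le K^{1/3}$ and $d\ge3$. If two laws $\pi_0,\pi_1$ on $[1,2]$ have the same moments of order less than $d$, then for all $m\in[1,2]^N$,
\[
\Big\|\int\Q_{x,m}\,\pi_1^\otimes(dx)-\int\Q_{x,m}\,\pi_0^\otimes(dx)\Big\|_{\TV}\le\frac{\mathcal W_1(\pi_0,\pi_1)}{\rho_d}+\frac CN .
\]
\end{prop}

All $N^2$ weights are changed here, and the difficulty is to show that only $K^2$ of them matter. We avoid the likelihood of the partial observation by expanding its law over clusters.

\subsection{The cluster expansion}
We use the representation of \cite{HO}. A cluster is a rooted plane tree $\tau$ with root $o$, carrying labels $\ell:\tau\to\{1,\dots,N\}$. Each vertex $u\ne o$ is born after its parent $\bar u$ with an independent delay, uniform on $[0,1]$. Clusters of type $(\tau,\ell)$ start at the times of a Poisson process on $[0,\infty)$ with rate
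\begin{equation}\label{omega}
\omega_x(\tau,\ell)=\mu_{\ell(o)}\prod_{u\ne o}A_{\ell(u)\ell(\bar u)}\prod_{u\in\tau}\frac{\exp(-\sum_iA_{i\ell(u)})}{\deg(u)!}\le2\Big(\frac{2\e}N\Big)^{|\tau|-1},
\end{equation}
where $\deg(u)$ is the number of children of $u$. There are at most $4^v$ plane trees with $v$ vertices.

Let $n_*=\lceil4\log_2N\rceil$, and let $P_x$ be the law of the observations after the clusters with more than $n_*$ vertices are deleted. By \eqref{omega},
\begin{equation}\label{trunc}
\|P_x-\Q_{x,m}\|_{\TV}\le CNt\sum_{v>n_*}(8\e)^{v-1}\le C/N .
\end{equation}

The observations form a finite configuration in $\X=\{1,\dots,K\}\times[0,t]$, which we equip with counting measure times Lebesgue measure. The finite signed measures on configurations form a commutative Banach algebra, whose product $*$ is induced by superposition. Put $D_y=\delta_{\{y\}}-\delta_\emptyset$ for $y\in\X$. For a finite sequence $g=(g_n)_{n\ge1}$ with $g_n\in L^2(\X^n)$, define
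\[
[g]=\sum_n\int_{\X^n}g_n(y)\,D_{y_1}*\dots*D_{y_n}\,dy,\qquad
\cN_b(g)=\sum_nb^n\sqrt{n!}\,\|g_n\|_{L^2}.
\]
With $(g\otimes g')_n=\sum_{n'}g_{n'}\otimes g'_{n-n'}$, we have $[g]*[g']=[g\otimes g']$. A multinomial coefficient with $l$ parts and total $n$ is at most $l^n$, whence
\begin{equation}\label{tens}
\cN_b(g^1\otimes\dots\otimes g^l)\le\prod_{a=1}^l\cN_{b\sqrt l}(g^a).
\end{equation}

\begin{lemma}\label{fock}
For small $\e$, we have $\|[g]*P_x\|_{\TV}\le\cN_2(g)$.
\end{lemma}
\begin{proof}
For each label, clusters with one vertex occur at rate at least $(1-4\e)e^{-2\e}\ge1/4$. So $P_x$ is the convolution of a probability measure with the law $P^\circ$ of a Poisson process of intensity $1/4$ on $\X$. It suffices to bound $[g]*P^\circ$.

For $|F|\le1$, let $F_n(y)=\int F\,d(D_{y_1}*\dots*D_{y_n}*P^\circ)$. This is the expected $n$-th difference of $F$. The Fock space isometry \cite[Theorem 1.1]{LP} states that
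\[
\int F^2dP^\circ=\sum_{n\ge0}\frac{4^{-n}}{n!}\|F_n\|_{L^2}^2 .
\]
Hence $\|F_n\|_{L^2}\le2^n\sqrt{n!}$, and the Cauchy--Schwarz inequality concludes.
\end{proof}

A Poisson superposition of configurations $\mathsf c$ with finite intensity $\Xi$ has law $\exp\int(\delta_{\mathsf c}-\delta_\emptyset)\,\Xi(d\mathsf c)$. Expanding $\delta_{\mathsf c}=\prod_{y\in\mathsf c}(\delta_\emptyset+D_y)$, we obtain $P_x=\exp[f_x]$, where
\begin{equation}\label{fx}
f_{x,n}\big((i_a,s_a)_{a\le n}\big)=\sum_{|\tau|\le n_*}\ \sum_{S\subset\tau,\,|S|=n}\psi_{\tau,S}(s_1,\dots,s_n)\sum_{\ell:\ \ell|_S=(i_1,\dots,i_n)}\omega_x(\tau,\ell).
\end{equation}
The set $S$ is listed in breadth-first order. The function $\psi_{\tau,S}$ is the density of the birth times of $S$ when the birth time of the root is distributed according to Lebesgue measure on $[0,\infty)$.

\subsection{The effect of one edge}
Fix $e=(i,j)\in\{1,\dots,N\}^2$, and let $x+ze$ be the matrix $x$ with $z$ added to the entry $e$. Formula \eqref{fx} is an entire function of $z$, and we write
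\[
f_{x+ze}=f_x+\sum_{k\ge1}z^kg_k .
\]
For a sequence $g$, put $g^{(0)}=g$. Let $g^{(1)}$ be the restriction of $g$ to the tuples that avoid the label $i$, or to those that avoid the label $j$; our bounds hold for both choices. Let $g^{(2)}$ be its restriction to the tuples that avoid both. The next lemma, proved in Appendix \ref{appB}, quantifies the gain from each missing endpoint in terms of
\[
\zeta=K^{1/6}N^{-1/3}\le1 .
\]

\begin{lemma}\label{tree}
Under the conditions of Proposition \ref{comp}, for all $x,e$, all $k\ge1$, $1\le l\le n_*$ and $h\in\{0,1,2\}$,
\[
\cN_{4\sqrt l}\big(g_k^{(h)}\big)\le l\,(C\e\zeta^h/\alpha)^k .
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{comp}]
{\bf Step 1.} Since $P_{x+ze}=\exp[f_{x+ze}-f_x]*P_x$, the Taylor coefficient of order $q\ge1$ of $z\mapsto P_{x+ze}$ at $0$ is $[\Gamma_{e,q}]*P_x$, where
\[
\Gamma_{e,q}=\sum_{l=1}^q\frac1{l!}\sum_{k_1+\dots+k_l=q}g_{k_1}\otimes\dots\otimes g_{k_l}.
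\]
The restrictions commute with $\otimes$. By \eqref{tens}, Lemma \ref{tree} and the bound $l^l/l!\le3^l$,
\begin{equation}\label{Gam}
\cN_4\big(\Gamma_{e,q}^{(h)}\big)\le(C\e\zeta^h/\alpha)^q\qquad\text{for }1\le q\le n_* .
\end{equation}

{\bf Step 2.} We claim that if $3\le q\le n_*$ and $|c_e|\le1$ for all $e$, then
\begin{equation}\label{sum}
\cN_2\Big(\sum_ec_e\Gamma_{e,q}\Big)\le K(C\e/\alpha)^q .
\end{equation}
Fix a level $n$. Split $\Gamma_{e,q}$ according to which endpoints of $e$ occur among the labels of the $n$-tuple. Let $a_h$ be the largest $L^2$ norm of a $\Gamma^{(h)}_{e,q}$ at this level.

\begin{itemize}
\item The parts where both endpoints occur concern at most $K^2$ edges, and a tuple lies in at most $n^2$ of their supports. Their sum has norm at most $nKa_0$.
\item For the parts where exactly one endpoint occurs, sum first over the missing endpoint with the triangle inequality. The other endpoint takes at most $K$ values, of which at most $n$ concern a given tuple. The total has norm at most $2\sqrt{nK}\,Na_1$.
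\item The parts where no endpoint occurs have a sum of norm at most $N^2a_2$.
\end{itemize}
By \eqref{Gam}, $2^n\sqrt{n!}\,a_h\le2^{-n}\zeta^{3h}(C\e/\alpha)^q$. Since $\zeta^3=\sqrt K/N$, we have $N\sqrt K\zeta^3=N^2\zeta^6=K$. Summing over $n$ proves \eqref{sum}.

{\bf Step 3.} Let $\pi_u=(1-u)\pi_0+u\pi_1$. Then
\[
\frac d{du}\int P_x\,\pi_u^\otimes(dx)=\int\pi_u^\otimes(dx)\sum_e\int P_{x+(y-x_e)e}\,(\pi_1-\pi_0)(dy).
\]
Expand in $z=y-x_e\in[-1,1]$ up to order $n_*-1$. The intermediate matrices lie in $[1,2]^{N\times N}$. By Lemma \ref{fock} and \eqref{Gam}, each Taylor remainder therefore has norm at most $(C\e)^{n_*}\le N^{-4}$.

The coefficient $\int(y-x_e)^q(\pi_1-\pi_0)(dy)$ vanishes for $q<d$, and is always at most $q\mathcal W_1(\pi_0,\pi_1)$ in absolute value. By Lemma \ref{fock} and \eqref{sum}, the derivative has norm at most
\[
\mathcal W_1(\pi_0,\pi_1)\,K\sum_{q\ge d}q\,(C\e/\alpha)^q+\frac2{N^2}\le\frac{\mathcal W_1(\pi_0,\pi_1)}{\rho_d}+\frac2{N^2},
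\]
provided $\e_0$ is small. We integrate over $u\in[0,1]$ and use \eqref{trunc}.
\end{proof}

\subsection{Baselines independent of the graph}
The baselines $(I-A)m$ depend on the graph, whereas the vectors $b_l$ must be deterministic. We repair this by making $m$ random. Let $m_1,\dots,m_N$ be i.i.d.\ with density $\varpi(y)=30(y-1)^2(2-y)^2$ on $[1,2]$, independent of $x\sim\pi^\otimes$. Put $\bar A=\E A$. Let $\bar\Q_\pi$ be the law of the observations from \eqref{aux} with $\mu=(I-\bar A)m$, averaged over $x$ and $m$.

\begin{lemma}\label{base}
For small $\e$ and any law $\pi$ on $[1,2]$, we have $\|\bar\Q_\pi-\E\,\Q_{x,m}\|_{\TV}\le C\e$.
\end{lemma}
\begin{proof}
It suffices to compare the laws of $(I-\bar A)m$ and $(I-A)m$ given $x$. Put $\tilde A=A-\bar A$, $\Phi_u=I-\bar A-u\tilde A$ and $U=\Phi_u^{-1}\tilde A$ for $u\in[0,1]$, and note that $\|\Phi_u^{-1}\|\le2$. The variables $Y_i=(\varpi'/\varpi)(m_i)$ are centered and square integrable. For a smooth $F$ with $|F|\le1$, integration by parts gives
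\[
\frac d{du}\E[F(\Phi_um)\mid x]=\E\Big[F(\Phi_um)\Big(\frac32\sum_i(U\one)_iY_i+\sum_{i,j}U_{ij}Y_{ij}\Big)\,\Big|\,x\Big],
\]
where $Y_{ij}=Y_i(m_j-\frac32)+\one_{\{i=j\}}$. The $Y_{ij}$ are centered with bounded variance, and $Y_{ij},Y_{i'j'}$ are uncorrelated unless $\{i,j\}=\{i',j'\}$. So the derivative is at most $C(|\tilde A\one|_2+|\tilde A|_2)$ in absolute value. The expectation of this bound is at most $C\e$.
\end{proof}

\section{Proof of the main result}\label{fin}

\begin{proof}[Proof of Theorem \ref{mom}-(i)]
If the statement failed for $C=1,2,\dots$, there would be a sequence with $\rho_d\to0$ along which $(\hat\gamma_d-\gamma_d)/\rho_d$ is not tight. It is thus enough to show that $\hat\gamma_d-\gamma_d=\OP(\rho_d)$ in the setting of Sections \ref{prel} and \ref{mat}.

By Proposition \ref{dec}, $\frac NT\tilde\cC^a=X^a+R^a$, where
\[
R^a=P\Big(L^a-\frac NT\hat L^a\Big)-(I-P)X^a
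\]
has rank at most $2r_*+1$. The minimality of $\hat L^a$ gives $\frac NT\|\cC^a-\hat L^a\|_\star\le\|X^a\|_\star$. Since $P$ has norm at most $2$ on each $\ell^q$, we get $\|R^a\|_\star\le3\|X^a\|_\star$. By Lemma \ref{prod}-(i) and \eqref{auer},
\begin{equation}\label{Rq}
|R^a|_q=\OP(\alpha K^{1/q})\qquad\text{for }q=2,\dots,2d .
\end{equation}

Let $l\in\{2,d\}$. For $J\subset\{1,\dots,l\}$, let $J^c$ be its complement and $h=|J^c|$. Then
\begin{equation}\label{exp}
\sum_{i,j}\prod_{a=1}^l(X^a_{ij}+R^a_{ij})=\sum_J\Big(\langle\bar X^J,R^{J^c}\rangle+\beta^{|J|}\gamma_{|J|}\,\one^\top R^{J^c}v^J\Big).
\end{equation}
By Lemma \ref{prod}-(iii), the term with $h=0$ equals
\[
\beta^l\gamma_lK\sum_j\prod_{a\le l}v^a_j+\OP(\alpha^lK).
\]
We check that all the terms with $h\ge1$ are $\OP(\alpha^lK)$.

\begin{itemize}
\item The matrix $R^{J^c}$ has rank at most $(2r_*+1)^h$. By H\"older's inequality and \eqref{Rq} with $q=2h$, we have $|R^{J^c}|_2=\OP(\alpha^h\sqrt K)$. Its trace norm is of the same order, and Lemma \ref{prod}-(ii) gives $\langle\bar X^J,R^{J^c}\rangle=\OP(\alpha^lK)$.
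\item If $h\ge2$, then \eqref{Rq} with $q=h$ gives $|R^{J^c}|_1=\OP(\alpha^hK)$. This bounds $\one^\top R^{J^c}v^J$.
\item If $J^c=\{a\}$, then $\one^\top\tilde\cC^a=0$ gives $\one^\top R^av^J=-\one^\top X^av^J$. This is $\OP(\alpha K)$ by Lemma \ref{prod}-(iii).
\end{itemize}
By Proposition \ref{dec}-(i), $\sum_j\prod_{a\le l}v^a_j\ge(2\kappa)^{-l}K$ with probability tending to one. Therefore
\[
N^2S_2=\beta^2+\OP(\rho_2),\qquad N^dS_d=\beta^d\gamma_d+\OP(\rho_d).
\]
Since $\beta\ge\kappa^{-2}$ and $\rho_2\le\rho_d\to0$, the result follows.
\end{proof}

For Theorem \ref{main} we need some classical facts on the map
\[
\Psi(y,q)=\Big(\sum_{l=0}^kq_ly_l^n\Big)_{0\le n\le2k+1},\qquad y_0<\dots<y_k,\quad q_0,\dots,q_k>0 .
\]
It is injective, because a signed measure with at most $2k+2$ atoms is zero when its moments of order $0,\dots,2k+1$ vanish. Its differential sends $(\dot y,\dot q)$ to the linear form
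\begin{equation}\label{herm}
f\mapsto\sum_l\big(\dot q_lf(y_l)+q_l\dot y_lf'(y_l)\big)
\end{equation}
on the polynomials of degree at most $2k+1$. By Hermite interpolation, this differential is invertible. So $\Psi$ is a diffeomorphism onto an open set, and $\Psi^{-1}$ is Lipschitz on compact subsets of that set.

\begin{proof}[Proof of Theorem \ref{main}-(i)]
There is nothing to prove if $C\rho_{2k+1}>1$. Otherwise, for $C$ large, Theorem \ref{mom}-(i) applies to $d=3,\dots,2k+1$, because $\rho_d\le\rho_{2k+1}$. If $k=1$, then $p=\frac12(1-\gamma_3/\sqrt{4+\gamma_3^2})$, which is a Lipschitz function of $\gamma_3\in\R$.

If $k\ge2$, the atoms and masses of the standardized laws allowed in $\cM_k$ form a compact subset of the domain of $\Psi$. On this set, $p=1-q_0$ is a Lipschitz function of $(\gamma_3,\dots,\gamma_{2k+1})$. The moment vector of the selected law is at most twice as far from the true one as $(\hat\gamma_3,\dots,\hat\gamma_{2k+1})$ is. This concludes the proof.
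\end{proof}

\begin{proof}[Proof of Theorems \ref{main}-(ii) and \ref{mom}-(ii)]
For the first theorem, put $d=2k+1$. A longer observation can only make estimation easier, so we may increase $t$ until $\rho_d\le1$. Then $1\le\alpha\le K^{1/3}$.

{\bf Step 1.} We build laws $\pi^\delta$ on $[1,2]$, for small $\delta\ge0$, with three properties. Their moments of order less than $d$ do not depend on $\delta$. They satisfy $\mathcal W_1(\pi^0,\pi^\delta)\le C_d\delta$. The target parameter changes by at least $c_d\delta$ between $\pi^0$ and $\pi^\delta$.

For Theorem \ref{mom}, give the point $1+l/d$ the mass $\frac1{d+1}+\delta(-1)^{d-l}\binom dl$, for $l=0,\dots,d$. The lower moments are unchanged, and the central moment of order $d$ increases by $\delta\,d!/d^d$.

For Theorem \ref{main}, the target is one minus the mass of the lowest atom. Let $\pi^0$ be uniform on $k+1$ fixed points of $(1,2)$. Using $\Psi^{-1}$, let $\pi^\delta$ be the law with $k+1$ atoms obtained by adding $\delta$ to the moment of order $2k+1$ and keeping the lower moments. Its atoms $y_l$ and masses $q_l$ are smooth in $\delta$. Apply \eqref{herm} to
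\[
f(y)=\big(1-2\ell_0'(y_0)(y-y_0)\big)\ell_0(y)^2,\qquad \ell_0(y)=\prod_{l\ge1}\frac{y-y_l}{y_0-y_l}.
\]
Since $f(y_l)=\one_{\{l=0\}}$ and $f'(y_l)=0$, we find that $dq_0/d\delta$ is the coefficient of $y^{2k+1}$ in $f$. It is not zero, because $\ell_0'(y_0)=\sum_{l\ge1}(y_0-y_l)^{-1}<0$.

{\bf Step 2.} We check that, for each value of $m$, the system \eqref{aux} with $\mu=(I-\bar A)m$ and weights of law $\pi^\delta$ belongs to the required class when $\kappa$ is large. Take $b_1=\mu/2$ and $\xi^1=2$. For Theorem \ref{mom}, it suffices to set $\theta=x/2$ and $\phi=2\e\one_{[0,1]}$. For Theorem \ref{main}, set
\[
\theta_{ij}=\frac{x_{ij}-y_0}{y_k-y_0},\qquad \phi=\e(y_k-y_0)\one_{[0,1]},\qquad b_2=\one,\qquad \xi^2_s=\frac{\e y_0}N\sum_{j=1}^NZ^j([s-1,s)).
\]
Then \eqref{sys} coincides with \eqref{aux}, and $p=1-q_0$.

The input $\xi^2$ is unbounded, so we replace it by its minimum with a large constant. This gives a system in $\cM_k$, which agrees with \eqref{aux} until the cap is reached. The proof of Lemma \ref{int} uses only $t\le N^2$ and the upper bounds in \eqref{H}. Applied to \eqref{aux}, it shows that the cap is reached before time $t$ with probability $o(1)$ as $N\to\infty$, uniformly in $m$ and $\delta$.

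{\bf Step 3.} Averaging over $m$, we obtain two mixtures of systems in the class, built from $\pi^0$ and $\pi^\delta$. By Proposition \ref{comp}, Lemma \ref{base} and Step 2, the distance between them in $\|\cdot\|_{\TV}$ is at most
\[
C\e+C_d\,\delta/\rho_d+o(1).
\]
Fix $\e$ small, take $\delta=c'\rho_d$ with $c'$ small, and then $N$ large. The distance is then at most $2/3$.

Suppose that an estimator had error less than $c_d\delta/2$ with probability greater than $2/3$ throughout the class. Consider the event that it lies at distance less than $c_d\delta/2$ from the target of $\pi^0$. Its probability would exceed $2/3$ under the first mixture and be less than $1/3$ under the second. The distance would then exceed $2/3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fast}]
We argue along a sequence as for Theorem \ref{mom}-(i), and define $R^a$ before clipping. The truncated singular value decomposition minimizes the operator norm of the residual, so \eqref{Rq} still holds for $q=2$. This is all that was used for the terms of \eqref{exp} with $h\le1$.

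After multiplication by $N/T$, the clipping level is $z=3d\alpha\log K$. Proposition \ref{dec} gives $|X^a|_\infty=\OP(\alpha\sqrt{\log K})$, so $|X^a|_\infty\le z/2$ with probability tending to one. On this event,
\[
\Big|\prod_{a\le l}\mathrm{clip}_z(X^a_{ij}+R^a_{ij})-\prod_{a\le l}X^a_{ij}-\sum_{a\le l}R^a_{ij}\prod_{a'\ne a}X^{a'}_{ij}\Big|\le Cz^{l-2}\sum_{a\le l}(R^a_{ij})^2 .
\]
Indeed, if $\max_a|R^a_{ij}|\le z/2$, there is no clipping and we expand the product. Otherwise the left side is at most $Cz^{l-1}\max_a|R^a_{ij}|$, which also gives the bound. Summing over $i,j$ yields an error $\OP(\alpha^lK(\log K)^{l-2})$, and we conclude as before.
\end{proof}

\appendix

\section{Proof of Lemma \ref{dom}}\label{appA}
We work conditionally on $\cF_{s_0}$. Let $g(s,u)$ be the indicator in the definition of $\mathcal E$, including the constraint $s,u>s_0$. Write $\mathcal E(U,V)=\iint_{s\ne u}g(s,u)\,U(ds)V(du)^\top$.

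{\bf Step 1.} We replace $M$ by a Poisson martingale. Take new Poisson measures $\check\Pi^i$, independent of $\cF_\infty$, and set
\[
\check M^i_s=\int_0^s\!\!\int_0^\infty\one_{\{\lambda^i_u\wedge\bar\lambda<z\le\bar\lambda\}}\big(\check\Pi^i(du,dz)-du\,dz\big),\qquad M^*=M+\check M .
\]
In the enlarged filtration, the jumps of each coordinate of $M^*$ have constant intensity $\bar\lambda$, and there are no common jumps. By Watanabe's theorem, the increments of $M^*$ after $s_0$ are those of independent compensated Poisson processes, independent of $\cF_{s_0}$.

Given $\cF_\infty$, the process $\check M$ is a compensated inhomogeneous Poisson process. Since the diagonal is excluded, $\E[\mathcal E(M^*,M^*)\mid\cF_\infty]=\mathcal E(M,M)$. By Jensen's inequality, it suffices to bound $\E\sn(\mathcal E(M^*,M^*))$.

{\bf Step 2.} We decouple. Colour the jumps of $M^*$ with independent fair coins. This gives $M^*=M'+M''$, with $M',M''$ independent compensated Poisson processes of rate $\bar\lambda/2$. Moreover,
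\[
\E[\mathcal E(M',M'')\mid M^*]=\tfrac14\mathcal E(M^*,M^*).
\]
At the cost of a factor $4$, we are left with $\mathcal E(M',M'')=\int M'(ds)\,y_s^\top$, where $y_s=\int g(s,u)M''(du)$ is independent of $M'$.

{\bf Step 3.} We introduce Gaussian variables. Subtracting an independent copy from $M'$ can only increase the expectation. The resulting measure puts independent uniform signs on the points of independent Poisson processes $\mathcal P_1,\dots,\mathcal P_N$ of rate $\bar\lambda$. By Jensen's inequality, we may replace these signs by standard Gaussian variables at the cost of a factor $\sqrt{\pi/2}$.

Given $y$ and the $\mathcal P_i$, the rows of the matrix are now independent centered Gaussian vectors with covariances $\Sigma_i=\sum_{s\in\mathcal P_i}y_sy_s^\top$. By (F4),
\[
\E\sn(\mathcal E)\le C\,\E\Big[\max_i\|\Sigma_i\|^{1/2}\Big]\,\E\sn(G).
\]

{\bf Step 4.} It remains to show that $\E\max_i\|\Sigma_i\|\le CT$. Let $\Sigma_{i,n}$ be the contribution of $s\in(n,n+1]$ to $\Sigma_i$. At most $T+3$ values of $n$ contribute. The block-diagonal matrix $\bigoplus_i\Sigma_{i,n}$ involves $M''$ only on the interval $(n,n+1]-I'$, of length $2$. These matrices are therefore independent for even $n$, and also for odd $n$.

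The coordinates of $y_s$ are independent and centered, with variance at most $\bar\lambda$. Hence $\E\Sigma_{i,n}\preceq\bar\lambda^2I$. Also $\|\Sigma_{i,n}\|\le\sum_{s\in\mathcal P_i\cap(n,n+1]}|y_s|_2^2$, which has $L^{12}$ norm at most $CN$. There are at most $CN^3$ pairs $(i,n)$, so $\E\max_{i,n}\|\Sigma_{i,n}\|\le CN^{5/4}$. Applying (F3) in dimension $N^2$ to each parity class, we get
\[
\E\max_i\|\Sigma_i\|\le CT+CN^{5/4}\log N\le CT,
\]
because $t\ge N^{4/3}$. \qed

\section{Proof of Lemma \ref{tree}}\label{appB}
We bound each term of \eqref{fx}. Throughout, $v=|\tau|$ and $n=|S|$.

{\bf Step 1.} We begin with the time variables. In the list $S$, ancestors come before their descendants. Fix all the delays except those of the last $n-1$ vertices of $S$. The birth times of $S$ are then obtained from the birth time of the root and these $n-1$ delays by a triangular affine map with unit diagonal. So $\psi_{\tau,S}\le1$. The first birth time also has density at most one, and therefore
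\[
\|\psi_{\tau,S}\|_{L^2([0,t]^n)}\le\sqrt t .
\]

For $n=1$ we need a better bound, and this is where the choice of $\mu$ is used. If roots arrived on the whole real line and no cluster were deleted, the mean rates would be $\sum_{q\ge0}A^q\mu=m$. Consequently $f_{x,1}(i,s)-m_i$ is given by \eqref{fx}, with the sum extended to all trees and with $\psi_{\tau,S}$ replaced by
\[
\psi'_{\tau,S}=\psi_{\tau,S}\one_{\{v\le n_*\}}-1 .
\]
The term $m_i$ does not depend on $x$, so it does not contribute to $g_k$. If $v\le n_*$, then $\psi'_{\tau,S}(s)=0$ for $s\ge v$. If $v>n_*$, then $\sqrt t\le N\le2^v$. In both cases $\|\psi'_{\tau,S}\|_{L^2([0,t])}\le2^v$. For small $\e$, the extended series at $x+ze$ converges uniformly for complex $|z|\le1$, so we may expand it term by term.

{\bf Step 2.} We turn to the labels. By \eqref{omega} and $\mu=(I-A)m$, the ratio $\omega_{x+ze}(\tau,\ell)/\omega_x(\tau,\ell)$ equals
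\[
\Big(1-\frac{z\e m_j}{N\mu_i}\one_{\{\ell(o)=i\}}\Big)\prod_{u\ne o}\Big(1+\frac z{x_e}\one_{\{\ell(u)=i,\ \ell(\bar u)=j\}}\Big)\prod_{u\in\tau}\exp\Big(-\frac{z\e}N\one_{\{\ell(u)=j\}}\Big).
\]
This product has $2v$ factors. The absolute value of its coefficient of $z^k$ is at most a nonnegative combination, with total weight at most $(2v)^k/k!\le\exp(2v)$, of terms of the form
\[
N^{-(k-k')}\,\one_{\{\ell\text{ takes prescribed values in }\{i,j\}\text{ on }V\}} .
\]
Here $k'\le k$ is the number of edges of $\tau$ whose factors are used, and $V$ is the nonempty set of vertices involved. These edges are distinct and form a forest, so $|V|\ge k'+1$.

Let $a=|V\cap S|$. Each factor prescribes the label $i$ at one vertex at most, and the label $j$ at one vertex at most. A term therefore survives the restriction $(h)$ only if $a\le(2-h)k$. This also holds when $i=j$, since then $a=0$ for $h\ge1$.

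Summing such a term over the labels outside $S$ gives a factor $N^{v-n-(|V|-a)}$. The resulting function of the labels of $S$ is supported on at most $N^{n-a}$ points. With the bound in \eqref{omega}, its $\ell^2$ norm is at most
\[
2\Big(\frac{2\e}N\Big)^{v-1}N^{-(k-k')}N^{v-n-|V|+a}N^{(n-a)/2}\le2(2\e)^{v-1}N^{-k}N^{-(n-a)/2}.
\]
There are at most $8^v$ pairs $(\tau,S)$ for each $v\ge n$. Using Step 1 and summing over $v$, we get, for small $\e$ and $n\ge2$,
\begin{equation}\label{lev}
\|g^{(h)}_{k,1}\|_{L^2}\le CN^{-k},\qquad
\|g^{(h)}_{k,n}\|_{L^2}\le\sqrt t\,(C\e)^{n-1}N^{-k}N^{-(n-(2-h)k)_+/2}.
\end{equation}
Moreover, $g_{k,n}=0$ for $n>n_*$.

{\bf Step 3.} We sum over $n$. Put $b=4\sqrt l$ and $\mathcal L=4n_*$, so that $b^n\sqrt{n!}\le\mathcal L^n$ for $n\le n_*$. We may assume that $C\e\le1$ and $\mathcal L\le\sqrt N/2$. Recall that $N=\alpha\sqrt t$.

Suppose first that $(h,k)=(0,1)$. Separating the level $n=2$ in \eqref{lev}, we obtain
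\[
\alpha\,\cN_b(g_1)\le C\mathcal Lt^{-1/2}+C\e b^2+C\mathcal L^3N^{-1/2}\le C\e l
\]
for $N\ge N_0(\e)$, as required.

In all the other cases, summing geometric series in \eqref{lev} gives
\begin{equation}\label{last}
\alpha^k\cN_b\big(g_k^{(h)}\big)\le C\mathcal L^{2k}\Big(t^{-k/2}+t^{-(k-1)/2}N^{-(2-(2-h)k)_+/2}\Big).
\end{equation}
Since $1\le\alpha\le K^{1/3}$, we have $N^{-1}\le t^{-1/2}\le\zeta^2N^{-1/3}$. The first term in the bracket is thus at most $(\zeta^hN^{-1/6})^k$. So is the second:
\begin{itemize}
\item if $h=2$, it equals $t^{-(k-1)/2}N^{-1}\le t^{-k/2}$;
\item if $h=1$ and $k=1$, it equals $N^{-1/2}\le\zeta N^{-1/6}$;
\item if $h\le1$ and $k\ge2$, it is at most $t^{-k/4}\le(\zeta N^{-1/6})^k$.
\end{itemize}
The right side of \eqref{last} is therefore at most $(C\mathcal L^2N^{-1/6}\zeta^h)^k$. As $\mathcal L=O(\log N)$, this is at most $(\e\zeta^h)^k$ for $N\ge N_0(\e)$. \qed

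\begin{thebibliography}{99}
\bibitem{CBM} D. \'Cevid, P. B\"uhlmann and N. Meinshausen, \emph{Spectral deconfounding via perturbed sparse linear models}, J. Mach. Learn. Res. 21 (2020).
\bibitem{CLO} J. Chevallier, E. L\"ocherbach and G. Ost, \emph{Inferring the dependence graph density of binary graphical models in high dimension}, arXiv:2406.07066.
\bibitem{Dah} D. Dahmen, S. Gr\"un, M. Diesmann and M. Helias, \emph{Second type of criticality in the brain uncovers rich multiple-neuron dynamics}, Proc. Natl. Acad. Sci. USA 116 (2019).
\bibitem{dlPG} V. de la Pe\~na and E. Gin\'e, \emph{Decoupling: From Dependence to Independence}, Springer, 1999.
\bibitem{DF} S. Delattre and N. Fournier, \emph{Statistical inference versus mean field limit for Hawkes processes}, Electron. J. Stat. 10 (2016).
\bibitem{H} A. G. Hawkes, \emph{Spectra of some self-exciting and mutually exciting point processes}, Biometrika 58 (1971).
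\bibitem{HO} A. G. Hawkes and D. Oakes, \emph{A cluster process representation of a self-exciting process}, J. Appl. Probab. 11 (1974).
\bibitem{JL} J. Jung and K. Lee, \emph{Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes}, arXiv:2610.19428.
\bibitem{LP} G. Last and M. Penrose, \emph{Poisson process Fock space representation, chaos expansion and covariance inequalities}, Probab. Theory Related Fields 150 (2011).
\bibitem{Lat} R. Lata{\l}a, \emph{Some estimates of norms of random matrices}, Proc. Amer. Math. Soc. 133 (2005).
\bibitem{LC} L. Le Cam, \emph{An approximation theorem for the Poisson binomial distribution}, Pacific J. Math. 10 (1960).
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny, \emph{On estimation of the $L_r$ norm of a regression function}, Probab. Theory Related Fields 113 (1999).
\bibitem{Lin} J. Linkerh\"agner, M. Bortolasi, L. Baldassari, M. V. de Hoop and I. Dokmani\'c, \emph{On minimal observation time for recovering latent Hawkes networks}, arXiv:2605.08400.
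\bibitem{Liu} C. Liu, \emph{Statistical inference for a partially observed interacting system of Hawkes processes}, Stochastic Process. Appl. 130 (2020).
\bibitem{LXZ} C. Liu, L. Xu and A. Zhang, \emph{Central limit theorem for a partially observed interacting system of Hawkes processes I: subcritical case}, arXiv:2601.01189.
\bibitem{Man} C. F. Manski, \emph{Identification of endogenous social effects: the reflection problem}, Rev. Econom. Stud. 60 (1993).
\bibitem{Tr} J. A. Tropp, \emph{The expected norm of a sum of independent random matrices: an elementary approach}, High Dimensional Probability VII, Birkh\"auser, 2016.
\bibitem{V} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{WS} X. Wang and A. Shojaie, \emph{Causal discovery in high-dimensional point process networks with hidden nodes}, Entropy 23 (2021).
\end{thebibliography}

\end{document}
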